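# A TWO-ARMED BANDIT PROBLEM WITH ONE ARM KNOWN UNDER CONSTRAINTS: EXACT CONDITIONS FOR STOPPING AND FOR CRITICAL VALUES

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the Bayesian bandit problem of Hamada and Ross, in which one of two arms is known, each arm has a limited number of pulls, and the cost incurred with $j$ stages to go has weight $\beta_j>0$. Their solution rests on a stopping property, stated to hold for all monotone regular weights. We show that this statement is false. For a class of weights containing all those with $\beta_n\ge\cdots\ge\beta_1$, we give an explicit condition that is necessary and sufficient for the stopping property to hold in every model. For monotone conjugate families, we then obtain the critical value function without the stopping property. It exists at all states exactly when $\beta_n>\cdots>\beta_1$, and it is then monotone in both constraints and satisfies sharp bounds. For all such weights the exponential case is solved by an explicit recursion.

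## 1. Introduction

A decision maker has $n$ stages to go and must pull one of two arms at each of them. The arm $a_0$ may be used at most $k$ times and the arm $a_1$ at most $l$ times, where $(k,l)$ belongs to
$$C_n=\{(k,l)\mid 1\le k,l\le n,\ k+l\ge n+1\}.$$
A pull of $a_1$ has expected cost 1. The costs of $a_0$ are independent with density $f(z|u)$ given an unknown parameter $u$, which has a prior distribution. A cost incurred with $j$ stages to go is multiplied by $\beta_j>0$, and the expected total is to be minimized. We call the weights *monotone* if $\beta_n\ge\cdots\ge\beta_1$, and *strictly monotone* if all these inequalities are strict.

The unconstrained case $k=l=n$ is classical. Put $\gamma_j=\beta_1+\cdots+\beta_j$, and call the weights *regular* if $\gamma_{j-1}/\gamma_j$ is nondecreasing in $j$. Berry and Fristedt ([2] and [3, Theorem 5.2.2]) proved that regularity is the exact condition under which, for every prior, some optimal strategy never returns from the known arm to the unknown one. For monotone weights that need not be regular, an identity of Berry [1] yields monotone optimal decisions; see Yu [7, Proposition 1] for exponential families. Related scheduling problems with linear waiting costs were treated by Hamada and Glazebrook [4] and by Rieder and Weishaupt [6].

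The constrained problem is due to Hamada and Ross [5]. Their Theorems 2–4 establish a critical value function, give some of its monotonicity properties, and compute it for exponential costs. All three assume strictly monotone weights with a *stopping property*: once $a_1$ becomes optimal, it remains so until it is used up. Theorem 1 of [5] states that monotone regular weights have this property. That is not so. The property fails for $\beta_j=\rho^{j-1}$ with any $\rho>1$, whenever $k<n$ and $l<n$, even for exponential costs with a suitable gamma prior.

We improve the results of [5] in two ways. First, we determine when the stopping property holds. Theorem 1 gives a necessary and sufficient condition for each $(n;k,l)$. It covers all monotone weights, and all positive weights when $k=l=n$, where it reduces to the finite-horizon theorem of Berry and Fristedt. Under constraints the condition neither implies regularity nor follows from it.

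Second, we remove the stopping property from the critical value theorem. Under the monotonicity assumptions on the model used in [5], strict monotonicity of the weights is sufficient, and it cannot be weakened. The critical value is then also monotone in $l$, contrary to the Remark in Section 3 of [5]. This part adapts the identity of [1] and the induction of [7] to the constraints.

Section 2 sets up the recursions and characterizes the stopping property. Section 3 treats the critical value function and finds the optimal strategy for geometric weights. Section 4 solves the exponential case for all strictly monotone weights and gives a numerical example.

## 2. Formulation by dynamic programming.

A *model* consists of densities $f(z|u)$ on $[0,\infty)$, with respect to some $\sigma$-finite measure, and a prior $\xi$ whose mean cost $R=R(\xi)$ is finite. Let $\xi_z$ be the posterior after observing $z$, and write $PF(\xi)=E[F(\xi_Z)\mid\xi]$. Then
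$$PR=R. \tag{1}$$
Every function to which we apply $P$ is bounded in absolute value by a multiple of $1+R$. The argument $\xi$ is usually omitted.

We put $\beta_j=\gamma_j=0$ for $j\le0$, and write $\delta_j=\beta_j-\beta_{j-1}$, $a^+=\max\{a,0\}$ and $a^-=\min\{a,0\}$. A *triple* $(n;k,l)$ consists of nonnegative integers with $k+l\ge n+1$. A value of $k$ or $l$ above $n$ is allowed and is equivalent to $n$. The triple is *terminal* if $nkl=0$.

The minimum expected cost satisfies $G_0(k,l)=0$, $G_n(0,l)=\gamma_n$ and $G_n(k,0)=\gamma_nR$. At a nonterminal triple, $G_n(k,l)=\min\{G^0_n(k,l),G^1_n(k,l)\}$, where
$$G_n^0(k,l)=\beta_nR+PG_{n-1}(k-1,l),\qquad G_n^1(k,l)=\beta_n+G_{n-1}(k,l-1). \tag{2}$$

A *stopping strategy* pulls $a_0$ up to a stopping time $\tau\le k$, then pulls $a_1$ as long as possible, and uses $a_0$ at any stages that are left. The strategy with $\tau=0$ costs $\gamma_n+\gamma_{n-l}(R-1)$. Let $V_n(k,l)$ be the greatest expected saving relative to this cost, and let $U_n(k,l)$ be the greatest saving attained by a stopping strategy. We say that the *stopping property* holds if $V_n(k,l)=U_n(k,l)$, that is, if some stopping strategy is optimal. This is the consequence of the stopping property on which equation (4) of [5] is based.

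Define
$$W_n(l)=\beta_n-\beta_{n-l},\qquad T_n(k,l)=\gamma_n-\gamma_{n-k}-\gamma_{n-l}.$$
When $(n;k,l)$ is fixed, the subscript $ij$ refers to the triple $(n-i-j;k-i,l-j)$, reached after $i$ pulls of $a_0$ and $j$ pulls of $a_1$. The pair $(i,j)$ is nonterminal if $i<k$, $j<l$ and $i+j<n$. At terminal pairs $V$, $U$ and $T$ vanish. At nonterminal pairs, (1) and (2) give
$$V_{ij}=\max\{W_{ij}(1-R)+PV_{i+1,j},\ V_{i,j+1}\}, \tag{3}$$
$$U_{ij}=\{W_{ij}(1-R)+PU_{i+1,j}\}^+. \tag{4}$$
The two entries in (3) are the savings from starting with $a_0$ and with $a_1$. Directly from the definitions,
$$T_{ij}-T_{i+1,j}=W_{ij}=\beta_{n-i-j}-\beta_{n-l-i},\qquad T_{ij}-T_{i,j+1}=\beta_{n-i-j}-\beta_{n-k-j}. \tag{5}$$

In this section we assume that
$$\beta_s\ge\beta_t\quad\text{whenever } t<s\le n\text{ and } t\le n-\min\{k,l\}. \tag{6}$$
Monotone weights satisfy (6), and (6) is no restriction when $k=l=n$.

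**LEMMA 1.** Let $(k,l)\in C_n$ and assume (6). At every nonterminal pair,

(i) $T_{ij}>0$, $0\le W_{ij}\le T_{ij}$ and $T_{i,j+1}\le T_{ij}$;

(ii) $T_{ij}(1-R)^+\le U_{ij}\le T_{ij}$.

**PROOF.** By (6), both differences in (5) are nonnegative. Moreover $T_{ij}$ is the sum of $W_{rj}$ over $i\le r\le\min\{k,n-j\}-1$. For the last of these $r$ we have $n-l-r\le0$, so that $W_{rj}=\beta_{n-r-j}>0$. This proves (i).

Part (ii) follows from (4) by backward induction on $i$. By (1), the expression in braces is at least $(W_{ij}+T_{i+1,j})(1-R)$. Since $R\ge0$, it is at most $W_{ij}+T_{i+1,j}$. $\square$

We may therefore define, at nonterminal triples,
$$\eta_n(k,l)=\frac{W_n(l)}{T_n(k,l)}=\frac{\beta_n-\beta_{n-l}}{\gamma_n-\gamma_{n-k}-\gamma_{n-l}}\in[0,1].$$

The *exponential model* has $f(z|u)=ue^{-uz}$ and a gamma prior with density proportional to $u^{\alpha-1}e^{-wu}$, where $w>0$ and $\alpha>1$. Here $R=w/(\alpha-1)$, an observation $z$ changes $(w,\alpha)$ to $(w+z,\alpha+1)$, and $\Pr(Z>z)=\{w/(w+z)\}^\alpha$.

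Fix $c>0$, put $w=c(\alpha-1)$, and let $\alpha\downarrow1$. The posterior mean $(w+Z)/\alpha$ then tends to 0 in probability. Along these priors we thus have
$$R=c,\qquad P(1-R)^+\to1. \tag{7}$$

The next theorem is the constrained counterpart of the theorem of Berry and Fristedt. Its converse part tests the weights on priors for which one observation is nearly decisive, in the spirit of [2, 3].

**THEOREM 1.** Let $(k,l)\in C_n$, and let the positive weights satisfy (6). The following are equivalent.

(i) For every nonterminal pair $(i,j)$,
$$\eta_{n-i}(k-i,l)\le\eta_{n-i-j}(k-i,l-j). \tag{8}$$

(ii) The stopping property holds at $(n;k,l)$ in every model.

(iii) In the exponential model, the stopping property holds at $(n-i;k-i,l)$ for all $0\le i<k$, $w>0$ and $\alpha>1$.

If (i) fails, then (ii) fails in a model with two possible costs and a two-point prior.

**PROOF.** Assume (i), which says that $\eta_{i0}\le\eta_{ij}$. Put $v_i=U_{i0}/T_{i0}$ for $i<k$, and $v_k=(1-R)^+$. By (4), (5) and Lemma 1, for $i<k$,
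$$v_i=\{\eta_{i0}(1-R)+(1-\eta_{i0})Pv_{i+1}\}^+,\qquad Pv_{i+1}\ge1-R. \tag{9}$$
We prove by backward induction on $i+j$ that
$$V_{ij}\le T_{ij}v_i \tag{10}$$
for every prior. Both sides vanish at a terminal pair. At a nonterminal pair, the second entry of (3) is at most $T_{i,j+1}v_i\le T_{ij}v_i$. The first entry is at most
$$\begin{aligned}
W_{ij}(1-R)+T_{i+1,j}Pv_{i+1}
&=T_{ij}\{\eta_{ij}(1-R)+(1-\eta_{ij})Pv_{i+1}\}\\
&\le T_{ij}\{\eta_{i0}(1-R)+(1-\eta_{i0})Pv_{i+1}\}\\
&\le T_{ij}v_i,
\end{aligned}$$
by (8) and (9). This proves (10). Taking $j=0$ gives $V_{i0}\le U_{i0}$ for every $i$. The reverse inequality always holds, so (ii) and (iii) follow.

Now suppose that $\eta_{i0}>\eta_{ij}$ at some nonterminal pair. Choose $c$ with $c\eta_{i0}>1>c\eta_{ij}$; necessarily $c>1$. Consider any prior with $R=c$. By (4) and Lemma 1,
$$U_{i0}\le\{W_{i0}(1-c)+T_{i+1,0}\}^+=T_{i0}(1-c\eta_{i0})^+=0.$$
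On the other hand, (3) gives $V_{i0}\ge V_{ij}\ge U_{ij}$, and hence
$$\begin{aligned}
V_{i0}&\ge W_{ij}(1-c)+T_{i+1,j}P(1-R)^+\\
&=T_{ij}(1-c\eta_{ij})-T_{i+1,j}\{1-P(1-R)^+\}.
\end{aligned}$$
Thus $V_{i0}>U_{i0}$ whenever $R=c$ and $P(1-R)^+$ is close enough to 1. By (7), (iii) fails.

To disprove (ii), we must reach such a prior after $i$ pulls. Take $0<\varepsilon<1/(2c)$. Let the cost be $1/\varepsilon$ with probability $u$ and 0 otherwise, where $u\in\{\varepsilon^2,1\}$.

Let $\xi^{(i)}$ be the prior with $R=c$. Its mass at $u=1$ is at most $c\varepsilon<1/2$. Under $\xi^{(i)}$ the cost 0 has probability $1-c\varepsilon$ and leads to the posterior mean $\varepsilon$. Therefore $P(1-R)^+\ge(1-c\varepsilon)(1-\varepsilon)$, and $V_{i0}>U_{i0}$ at $\xi^{(i)}$ for small $\varepsilon$.

For $0\le r<i$, obtain $\xi^{(r)}$ from $\xi^{(i)}$ by multiplying the odds of $u=1$ by $\varepsilon^{2(i-r)}$. The cost $1/\varepsilon$ has positive probability and changes $\xi^{(r)}$ into $\xi^{(r+1)}$. The mass of $\xi^{(r)}$ at $u=1$ is at most $\varepsilon^2$, so $R(\xi^{(r)})\le2\varepsilon<1$. The expression in braces in (4) is therefore nonnegative at $\xi^{(r)}$, and (3) gives
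$$V_{r0}-U_{r0}\ge P(V_{r+1,0}-U_{r+1,0})\quad\text{at }\xi^{(r)}.$$
Since $V\ge U$ everywhere, backward induction on $r$ gives $V_{00}>U_{00}$ at $\xi^{(0)}$. $\square$

When $k=l=n$, condition (8) says that $\beta_m/\gamma_m$ is nonincreasing in $m$, which is regularity. Under constraints, (8) can hold without regularity. Take $(n;k,l)=(4;2,4)$ and $(\beta_4,\beta_3,\beta_2,\beta_1)=(11,10,2,1)$. The values $\eta_{0j}$ are $11/21$, $5/6$, $2/3$, $1$, and every $\eta_{1j}$ is 1. Hence (8) holds, although $\gamma_1/\gamma_2=1/3>3/13=\gamma_2/\gamma_3$. Theorem 4 gives regular weights for which (8) fails.

Following [5], let $B_n$ denote the set of monotone weights with the stopping property, required here for all $(k,l)\in C_n$ and all models. By Theorem 1, the same set results if the property is required only in the exponential model, at all states with at most $n$ stages.

**COROLLARY 1.** Monotone weights belong to $B_n$ if and only if
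$$(\beta_m-\beta_{m-1})(\gamma_{m-2}-\gamma_{p-1}-\gamma_{q-1})\le(\beta_{m-1}-\beta_p)(\beta_{m-1}-\beta_q) \tag{11}$$
for all $3\le m\le n$ and $0\le p,q\le m-2$ with $p+q\le m-1$. This holds in particular if $\delta_1,\dots,\delta_n$ are positive and $\delta_j^2\ge\delta_{j-1}\delta_{j+1}$ for $1<j<n$.

**PROOF.** Condition (8) holds for all members of $C_n$ if and only if
$$\eta_m(k,l)\le\eta_{m-1}(k,l-1)\qquad(2\le m\le n,\ (k,l)\in C_m,\ l\ge2). \tag{12}$$
Indeed, (12) is (8) for the triple $(n;k+n-m,l)$ and the pair $(n-m,1)$. Conversely, (12) extends to values of $k$ or $l$ above $m$, since reducing them to $m$ changes neither side. Iterating it gives (8).

If $m=2$ or $k=1$, the right side of (12) is 1 and there is nothing to check. Otherwise put $p=m-k$, $q=m-l$ and
$$A=\gamma_{m-2}-\gamma_{p-1}-\gamma_{q-1},\qquad B=\beta_{m-1}-\beta_p,\qquad C=\beta_{m-1}-\beta_q.$$
Then (12) reads
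$$\frac{\delta_m+C}{\delta_m+A+B+C}\le\frac{C}{A+C},$$
which is equivalent to $\delta_mA\le BC$. This is (11).

Under the last hypothesis of the corollary, $\delta_m\delta_{m-a-b}\le\delta_{m-a}\delta_{m-b}$ for $a,b\ge1$. Summing over $1\le a<k$ and $1\le b<l$ gives $\delta_mA\le BC$. $\square$

The flowtime weights $\beta_j=j$ thus belong to every $B_n$, which justifies their treatment in [5]. For $n=3$, condition (11) reduces to $\delta_1\delta_3\le\delta_2^2$. Hence the weights $\beta_j=j+c$ lie outside $B_3$ for every $c>0$.

## 3. Optimal strategy.

We now describe the optimal strategy without assuming the stopping property. As in [5], the prior belongs to a conjugate family indexed by $(x,y)\in S_x\times S_y$, where $S_x$ is an interval. An observation $z$ has predictive density $h(z|x,y)$ and leads to the parameters $(\varphi(x,y;z),\psi(x,y;z))$. We assume the following properties, all of which are used in [5].

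$A_1$: $\varphi$ and $-\psi$ are nondecreasing in $x$ and $z$ and nonincreasing in $y$.

$A_2$: In the likelihood ratio order, $h(\cdot|x,y)$ increases with $x$ and decreases with $y$.

$A_3$: $R(x,y)$ is positive, continuous and strictly increasing in $x$, and strictly decreasing in $y$.

$A_4$: For each $y$, $\inf_xR(x,y)=0$ and $\sup_xR(x,y)=\infty$.

Call a function of $(x,y)$ *increasing* if it is nondecreasing in $x$ and nonincreasing in $y$. If $F$ is increasing, then by $A_1$ the function $F(\varphi,\psi)$ is increasing in $(x,y)$ and nondecreasing in $z$. The likelihood ratio order implies the stochastic order, so $PF$ is increasing by $A_2$.

Put $\Delta_n(k,l)=G_n^0(k,l)-G_n^1(k,l)$ at nonterminal triples and $\Delta_n(k,l)=0$ at terminal ones. At a nonterminal triple, $a_0$ is optimal exactly when $\Delta_n(k,l)\le0$, and $a_1$ exactly when $\Delta_n(k,l)\ge0$. Berry's identity [1] takes the following form.

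**LEMMA 2.** For any weights and any nonterminal triple,
$$\Delta_n(k,l)=\delta_n(R-1)+P\Delta^-_{n-1}(k-1,l)+\Delta^+_{n-1}(k,l-1). \tag{13}$$

**PROOF.** For $n=1$ both sides equal $\beta_1(R-1)$. For $n\ge2$,
$$\begin{aligned}
G_{n-1}(k-1,l)&=\beta_{n-1}+G_{n-2}(k-1,l-1)+\Delta^-_{n-1}(k-1,l),\\
G_{n-1}(k,l-1)&=\beta_{n-1}R+PG_{n-2}(k-1,l-1)-\Delta^+_{n-1}(k,l-1).
\end{aligned}$$
These also hold when $k=1$ or $l=1$, where the corresponding pull is forced. Substitute them in (2) and subtract. $\square$

**LEMMA 3.** For monotone weights and any nonterminal triple,

(i) $\Delta_n(k,l)\ge-(\beta_n-\beta_{n-k})$, and $\Delta_n(k,l)\le(\beta_n-\beta_{n-k})(R-1)$ whenever $R\le1$;

(ii) $\Delta_n(k+1,l)\le\Delta_n(k,l)\le\Delta_n(k,l+1)$;

(iii) $\Delta_n(k,l)-\delta_nR$ is increasing, and so is $KR-\Delta_n(k,l)$ for some constant $K\ge0$.

**PROOF.** Each assertion is clear for $n=1$. We use (13) and induction on $n$.

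(i) Put $b=\beta_{n-1}-\beta_{n-k}$, which is 0 when $k=1$. The inductive hypothesis gives
$$-b\le\Delta^-_{n-1}(k-1,l)\le b(R-1)^-\le b(R-1). \tag{14}$$
The first bound follows because $\delta_n(R-1)\ge-\delta_n$. If $R\le1$, the last term of (13) vanishes by induction, and the second bound follows from (14) and (1).

(ii) Compare the expressions (13) term by term. Where the inductive hypothesis does not apply, either both terms are zero, or the comparison is $\Delta^-_{n-1}(1,l)\le0=\Delta^-_{n-1}(0,l)$, or it is $\Delta^+_{n-1}(k,0)=0\le\Delta^+_{n-1}(k,1)$.

(iii) Suppose that $F$ and $KR-F$ are increasing. An increment of $F^+$ or $F^-$ lies between 0 and the corresponding increment of $F$. Hence $F^\pm$ and $KR-F^\pm$ are increasing. By (1), so are $PF^-$ and $KR-PF^-$. Apply this to the last two terms of (13). $\square$

For strictly monotone weights and $(k,l)\in C_n$, define
$$c_n(k,l)=\min_{1\le r\le l}\ \frac{\sum_{j=0}^{r-1}(\beta_{n-j}-\beta_{n-j-k})}{\beta_n-\beta_{n-r}}.$$
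The following theorem removes the stopping property from Theorem 2 of [5] and shows that the remaining hypothesis on the weights is necessary.

**THEOREM 2.** Assume $A_1$–$A_4$.

(i) Let $\beta_n>\cdots>\beta_1>0$, $(k,l)\in C_n$ and $y\in S_y$. There is a unique $s_n(k,l;y)\in S_x$ such that only $a_0$ is optimal for $x<s_n(k,l;y)$, only $a_1$ is optimal for $x>s_n(k,l;y)$, and both are optimal at equality. It is strictly increasing in $y$, and
$$1\le R(s_n(k,l;y),y)\le c_n(k,l). \tag{15}$$

(ii) If $\beta_m\le\beta_{m-1}$ for some $m\ge2$, then no such critical value exists at $(m;m,1)$.

**PROOF.** (i) By Lemma 3(iii), an increment of $\Delta_n(k,l)$ lies between $\delta_n$ and $K$ times the corresponding increment of $R$. Thus $\Delta_n(k,l)$ is continuous and strictly increasing in $x$, and strictly decreasing in $y$. By Lemma 3(i), it is negative when $R<1$.

For $1\le r\le l$, apply (13) $r$ times, using the first inequality of (14) each time. Bound $\Delta^+$ below by $\Delta$ in the first $r-1$ applications and by 0 in the last. This gives
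$$\Delta_n(k,l)\ge(\beta_n-\beta_{n-r})R-\sum_{j=0}^{r-1}(\beta_{n-j}-\beta_{n-j-k}).$$
Hence $\Delta_n(k,l)>0$ when $R>c_n(k,l)$. By $A_4$ there is exactly one zero in $x$, and all the assertions follow.

(ii) If $R\ge1$, then (13) gives $\Delta_m(m,1)\le\delta_m(R-1)\le0$. So $a_0$ is optimal for all sufficiently large $x\in S_x$. $\square$

Lemma 4 of [5] yields the upper bound $(\gamma_n-\gamma_{n-l})/(\beta_n-\beta_{n-l})$ in (15). The term $r=l$ of $c_n(k,l)$ already lowers its numerator by $\gamma_{n-k}$. Theorem 6 below shows that (15) cannot be improved.

We next compare the critical values of different triples.

**THEOREM 3.** Assume $A_1$–$A_4$, and let $\beta_n>\cdots>\beta_1>0$ and $(k,l)\in C_n$. Then

(i) $s_n(1,n;y)=s_1(1,1;y)\le s_n(k,l;y)$;

(ii) $s_n(k,l;y)\le s_n(k+1,l;y)$ for $k<n$;

(iii) $s_n(k,l+1;y)\le s_n(k,l;y)$ for $l<n$;

(iv) if (8) holds, then $s_{n-j}(k,l-j;y)\le s_n(k,l;y)$ for $1\le j<l$.

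**PROOF.** Part (i) follows from (15), since $c_n(1,n)=1$. Parts (ii) and (iii) follow from Lemma 3(ii).

For (iv), the proof of Theorem 1 gives $V_{00}=U_{00}$ and $V_{10}=U_{10}$. By (4), $V_{00}$ is therefore the positive part of the first entry of (3). If $x>s_n(k,l;y)$, that entry is smaller than $V_{00}$, so $V_{00}=0$. Then $V_{0j}=0$ for all $j\le l$, and $a_1$ is optimal at each pair $(0,j)$ with $j<l$. Hence $x\ge s_{n-j}(k,l-j;y)$. Now let $x\downarrow s_n(k,l;y)$. $\square$

Parts (ii) and (iii) say that a larger supply of either arm favors pulling that arm now. In [5], part (iii) is obtained only for $l=n-1$. Part (iv) is the stopping property in the form stated in [5].

For geometric weights the stopping property can fail, but the optimal strategy still has a simple description.

**THEOREM 4.** Let $\beta_j=\rho^{j-1}$ with $\rho>1$, and let $(k,l)\in C_n$.

(i) The stopping property holds at $(n;k,l)$ in every model if and only if $k=n$ or $l=n$. Otherwise it fails there in the exponential model for some $(w,\alpha)$.

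(ii) Under $A_1$–$A_4$, if $k<n$, then $s_n(k,l;y)=s_k(k,k;y)$.

**PROOF.** (i) For $m>q\ge1$ we have
$$\beta_m-\beta_q=(1-\rho^{-1})(\gamma_m-\gamma_q). \tag{16}$$
If $k<n$ and $l<n$, then $\gamma_{n-k}>0$, and (16) gives $\eta_{00}>1-\rho^{-1}=\eta_{0,n-k}$. Thus (8) fails with $i=0$, and the proof of Theorem 1 supplies the gamma prior.

Now let $k=n$ or $l=n$, and fix $i<k$. If $n-l-i\le0$, then
$$1/\eta_{ij}=\sum_{t=0}^{\min\{n-i-j,\,k-i\}-1}\rho^{-t},$$
which is nonincreasing in $j$. If $n-l-i\ge1$, then $k=n$, and (16) gives $\eta_{ij}=1-\rho^{-1}$ for every $j$. In both cases (8) holds.

(ii) Define $D_0=0$ and $D_k=R-1+\rho^{-1}PD^-_{k-1}$. By (i), (4) and induction on $k$, we have $V_k(k,k)=(-\beta_kD_k)^+$, and the saving from starting with $a_0$ at $(k;k,k)$ is $-\beta_kD_k$. Therefore
$$\Delta_k(k,k)\le0\iff D_k\le0. \tag{17}$$

We claim that, at every nonterminal triple with $n>k$,
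$$\Delta_n(k,l)=\delta_nD_k\ \text{ if }D_k\le0,\qquad \Delta_n(k,l)>0\ \text{ if }D_k>0. \tag{18}$$
Use induction on $n$, noting that $l\ge2$. If $k\ge2$, then $n\ge3$ and $\delta_{n-1}=\delta_n/\rho$. The inductive hypothesis then gives $\Delta^-_{n-1}(k-1,l)=\rho^{-1}\delta_nD^-_{k-1}$. For $k=1$ both sides of this equality are zero. So (13) becomes
$$\Delta_n(k,l)=\delta_nD_k+\Delta^+_{n-1}(k,l-1).$$
This is positive if $D_k>0$. If $D_k\le0$, the last term vanishes: for $n-1>k$ by induction, and for $n-1=k$ by (17), since $\Delta_k(k,l-1)\le\Delta_k(k,k)$ by Lemma 3(ii). This proves (18), which together with (17) gives (ii). $\square$

For geometric weights and $k<n$, the critical value thus depends on neither $n$ nor $l$. An optimal strategy pulls $a_0$ while $x<s_k(k,k;y)$ for the current $k$ and $(x,y)$. When this first fails, it makes the $n-k$ pulls of $a_1$ that are unavoidable. The number of stages then equals $k$, and a stopping strategy is optimal from there on. In particular, $a_1$ is used in at most two runs.

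## 4. Case of exponential distributions.

The exponential model satisfies $A_1$–$A_4$ with $(x,y)=(w,\alpha)$, and
$$PF(w,\alpha)=\alpha w^\alpha\int_w^\infty F(t,\alpha+1)\,t^{-\alpha-1}\,dt. \tag{19}$$
Put $e_\alpha(w)=w^{-\alpha}\{w(\alpha-1)^{-1}-1\}$. Differentiation gives $e_\alpha'=-\alpha e_{\alpha+1}$.

Fix strictly monotone weights, a nonterminal triple $(n;k,l)$ and $\alpha>1$. Let $t_1<\cdots<t_N$ be the distinct values among the later critical values
$$s_{n-i-j}(k-i,l-j;\alpha+i),\qquad (i,j)\ne(0,0)\text{ nonterminal}.$$
Thus $N\le kl-1$. Put $t_0=0$, $t_{N+1}=\infty$ and $I_r=(t_r,t_{r+1})$. The next theorem extends Theorem 4 of [5] to all strictly monotone weights.

**THEOREM 5.** Let $\beta_n>\cdots>\beta_1>0$. For $0\le r\le N$ and $w\in I_r$,
$$\Delta_n(k,l;w,\alpha)=b_r\{w(\alpha-1)^{-1}-1\}+w^\alpha Q_r(w), \tag{20}$$
where $b_r$ is a constant and $Q_r$ is a polynomial of degree at most $k-2$, equal to zero if $k=1$. They are obtained as follows.

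- Let $(b_r^0,Q_r^0)$ be the coefficients of $\Delta_{n-1}(k-1,l;\cdot,\alpha+1)$ on $I_r$ if this triple is nonterminal and $I_r$ lies to the left of its critical value. Otherwise let them be zero.
- Let $(b_r^1,Q_r^1)$ be the coefficients of $\Delta_{n-1}(k,l-1;\cdot,\alpha)$ on $I_r$ if this triple is nonterminal and $I_r$ lies to the right of its critical value. Otherwise let them be zero.

Write $Q^0$ for the function equal to $Q^0_r$ on each $I_r$. Then
$$b_r=\delta_n+b_r^0+b_r^1,$$
$$Q_r(w)=Q_r^1(w)+\alpha\int_w^\infty Q^0(t)\,dt+\sum_{m=r+1}^N(b_m^0-b_{m-1}^0)\,e_\alpha(t_m).$$
The critical value $s_n(k,l;\alpha)$ is the unique positive zero of the continuous function determined by (20).

**PROOF.** For $n=1$ we have $N=0$, $b_0=\delta_1$ and $Q_0=0$. Suppose the assertion holds for $n-1$. The break points and critical values of the two successor triples are among $t_1,\dots,t_N$. Hence, on $I_r$,
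$$t^{-\alpha-1}\Delta^-_{n-1}(k-1,l;t,\alpha+1)=b_r^0e_{\alpha+1}(t)+Q_r^0(t),$$
$$w^{-\alpha}\Delta^+_{n-1}(k,l-1;w,\alpha)=b_r^1e_\alpha(w)+Q_r^1(w).$$
Also $b^0_N=0$ and $Q^0_N=0$. Integrate the first identity over each interval, using (19) and $e'_\alpha=-\alpha e_{\alpha+1}$. For $w\in I_r$ this gives
$$w^{-\alpha}P\Delta^-_{n-1}(k-1,l)=b_r^0e_\alpha(w)+\sum_{m=r+1}^N(b_m^0-b_{m-1}^0)e_\alpha(t_m)+\alpha\int_w^\infty Q^0(t)\,dt.$$
Substitution in (13) proves the formulas. The degree bound follows because integration raises the degree by at most one, and because all terms with superscript 0 vanish when $k=1$. The last assertion follows from the proof of Theorem 2. $\square$

The exponential model also shows that both bounds in (15) are sharp, for every triple and all strictly monotone weights.

**THEOREM 6.** For $\beta_n>\cdots>\beta_1>0$ and $(k,l)\in C_n$,
$$\lim_{\alpha\downarrow1}\frac{s_n(k,l;\alpha)}{\alpha-1}=c_n(k,l),\qquad \lim_{\alpha\to\infty}\frac{s_n(k,l;\alpha)}{\alpha-1}=1.$$

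**PROOF.** Fix $0<c<c_n(k,l)$, put $w=c(\alpha-1)$, and let $\alpha\downarrow1$. By (7) and (14),
$$P\Delta^-_{1j}\to-(\beta_{n-j-1}-\beta_{n-j-k})\qquad(0\le j<l).$$
By (13) and backward induction on $j$, $\Delta_{0j}$ tends to a limit $\Delta_j^*$, where $\Delta_l^*=0$ and
$$\Delta_j^*=c\,\delta_{n-j}-(\beta_{n-j}-\beta_{n-j-k})+(\Delta^*_{j+1})^+.$$
Consequently
$$\Delta_0^*=\max_{1\le r\le l}\Big\{c(\beta_n-\beta_{n-r})-\sum_{j=0}^{r-1}(\beta_{n-j}-\beta_{n-j-k})\Big\}<0.$$
So $s_n(k,l;\alpha)>c(\alpha-1)$ for $\alpha$ near 1. Together with (15), this proves the first limit.

For the second, we show by induction on $k$ that $\Delta_n(k,l)\ge0$ whenever $w\ge\alpha+k-2$. In that case $R\ge1$ and $w+Z\ge(\alpha+1)+(k-1)-2$. The middle term of (13) therefore vanishes, and the other two terms are nonnegative. Hence $\alpha-1\le s_n(k,l;\alpha)\le\alpha+k-2$. $\square$

For a numerical example take $k=2$ and $\alpha=2$, so that $R=w$. By (13) and Lemma 3(i), $\Delta^-_m(1,l)=\delta_m(R-1)^-$. By (19), $P(R-1)^-=-(1-w/2)^2$ for $w\le2$. Iterating (13) gives, for $(2,l)\in C_n$ and $w\le2$,
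$$\Delta_n(2,l)=\max_{1\le r\le l}\big\{(\beta_n-\beta_{n-r})(w-1)-(\beta_{n-1}-\beta_{n-1-r})(1-w/2)^2\big\}. \tag{21}$$
Therefore
$$s_n(2,l;2)=\frac{2\sqrt{1+\kappa}}{1+\sqrt{1+\kappa}},\qquad \kappa=\min_{1\le r\le l}\frac{\beta_{n-1}-\beta_{n-1-r}}{\beta_n-\beta_{n-r}}.$$

**Table 1.** Values of $s_n(k,l;2)$ for $k=2$ and $n\le3$.

| $(n,k,l)$ | $\beta_j=j$ | $\beta_j=j+1$ | $\beta_j=2^{j-1}$ |
|---|---|---|---|
| (2, 2, 1) | 1.1716 | 1.2679 | 1.1716 |
| (2, 2, 2) | 1.1010 | 1.1270 | 1.1010 |
| (3, 2, 2) | 1.1716 | 1.1716 | 1.1010 |
| (3, 2, 3) | 1.1270 | 1.1390 | 1.1010 |

The values for $\beta_j=j$ agree with Table 1 of [5]. For the other two sequences $s_3(2,2;2)<s_2(2,1;2)$, so the stopping property fails.

In particular, take the monotone regular weights $(\beta_3,\beta_2,\beta_1)=(4,2,1)$ and $w=9/8$. Formula (21) gives
$$\Delta_3(2,2)=\frac{15}{256}>0,\qquad \Delta_2(2,1)=-\frac{17}{256}<0.$$
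The only optimal first pull is $a_1$, and the only optimal second pull is $a_0$, although $a_1$ is still available. This is an explicit counterexample to Theorem 1 of [5]. Table 2 of [5], for geometric weights, also needs correction: by Theorem 4(ii), for any ratio $\rho>1$, each row $(n,k,l)$ with $k<n$ must equal the row $(k,k,k)$.

## REFERENCES

[1] Berry, D. A. 1972. A Bernoulli two-armed bandit. *Annals of Mathematical Statistics*, 43, 871–897.

[2] Berry, D. A. and Fristedt, B. 1979. Bernoulli one-armed bandits—arbitrary discount sequences. *Annals of Statistics*, 7, 1086–1105.

[3] Berry, D. A. and Fristedt, B. 1985. *Bandit Problems: Sequential Allocation of Experiments*. Chapman and Hall, London.

[4] Hamada, T. and Glazebrook, K. D. 1993. A Bayesian sequential single machine scheduling problem to minimize the expected weighted sum of flowtimes of jobs with exponential processing times. *Operations Research*, 41, 924–934.

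[5] Hamada, T. and Ross, S. M. 1993. A two-armed bandit problem with one arm known under some constraints. *Journal of the Operations Research Society of Japan*, 36.

[6] Rieder, U. and Weishaupt, J. 1995. Customer scheduling with incomplete information. *Probability in the Engineering and Informational Sciences*, 9(2), 269 ff.

[7] Yu, Y. 2011. Structural properties of Bayesian bandits with exponential family distributions. arXiv:1103.3089.
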